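# The Optimal Number of Parameters for Universal Approximation under Floating-Point Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Hwang, Lee and Park showed that floating-point ReLU and Step networks with $O(\varepsilon^{-d})$ parameters approximate Lipschitz functions on $[0,1]^d$ within $\varepsilon$ plus the unavoidable rounding error. We determine how far this can be improved. For ReLU networks, we find the optimal number of parameters for every precision $p$, exponent length $q$ and accuracy $\varepsilon$ in their model, up to factors depending only on $d$. With an unbounded exponent, the answer is not monotone in the precision. It is $\Theta(\log^{d/2}(1/\varepsilon)\sqrt{\log\log(1/\varepsilon)})$ for fixed $p$, rises to the exact-arithmetic order $\Theta(\varepsilon^{-d/2})$, and falls to $\Theta(\log(1/\varepsilon))$ as $p\to\infty$. The last lower bound cannot come from counting parameter bits. We obtain it from an inequality for Gaussians on lattices, by showing that a ReLU network with $W$ parameters has at most $2^{O(W)}K^{2/3}$ exponent patterns on $K$ equally spaced inputs, at every precision. For Step networks, we find the optimal order whenever $\varepsilon\le4^{-p}$ or $d=1$.

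## 1 Introduction

A basic quantitative question about neural networks is how many parameters they need to reach a given accuracy. For Lipschitz functions on $[0,1]^d$ and exact operations, Yarotsky [2] showed that $\Theta(\varepsilon^{-d/2})$ parameters are necessary and sufficient for ReLU networks of unrestricted depth. Later works restricted the weights to finitely many bits [3, 4], but kept the operations exact.

Park, Hwang, Lee and Park [1] began the study of expressive power when every addition and multiplication is rounded. Their four approximation theorems [1, Theorems 3, 6, 9 and 11] use $O(\varepsilon^{-d})$ parameters for Lipschitz targets, and they observe that this agrees with the classical order for networks of bounded depth. Universality has since been extended to general activation functions [5], interval semantics [6] and arbitrary summation orders [7]. The minimum depth and width for representing all floating-point functions are studied in [8]. To our knowledge, the optimal number of parameters for approximation has remained unknown.

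Rounding affects this question in two ways. First, it simplifies the domain: for fixed $p$, the interval $[\varepsilon,1]$ contains only $O(\log(1/\varepsilon))$ floats. Second, it strengthens the network, since adding and then subtracting $3\cdot2^{p-1}$ rounds a small number to an integer. Floor operations are known to allow approximation with $O(\log^2(1/\varepsilon))$ parameters [9], and some periodic activation functions even allow a fixed size [4, 10]. Floating-point rounding resembles a floor whose scale depends on the input. Hence, it is not obvious that the size must grow at all if the precision may be arbitrarily large.

### 1.1 Summary of contribution

Our first set of results concerns approximation under the two formats of [1]: $\mathbb F_p$, with a $p$-bit significand and an unbounded exponent ($q=\infty$), and $\mathbb F_{p,q}$, with a $q$-bit exponent. We state them using an explicit quantity $H$, which is, up to constants, the number of bits needed to describe a Lipschitz function on the floats to accuracy $\varepsilon$.

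- Theorem 1 bounds the size of Step networks from both sides. Under $\mathbb F_p$ with $\varepsilon\le4^{-p}$, the optimal size is $\Theta((2^p\log(1/\varepsilon))^d)$.
- Theorem 2 shows that, under both formats, the optimal size of ReLU networks is
$$\Theta\left(\frac{H}{p+\min\{q,\sqrt H\}}+\log H\right).$$

Our second set of results is independent of the precision. It supplies the term $\log H$ and is our main technical contribution.

- Theorem 4 shows that, on $K$ equally spaced inputs, the signs and exponents of all intermediate values of a ReLU network form at most $2^{O(W)}K^{2/3}$ patterns.
- Theorem 5 deduces that memorizing all binary labelings of these inputs requires $\Omega(\log K)$ parameters, even if the format and the architecture may depend on the labeling.

### 1.2 Organization

Section 2 gives the setup. Sections 3 and 4 state the results, and Sections 5 and 6 prove them. Section 7 discusses limitations, and Section 8 concludes.

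## 2 Problem setup and notations

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and apply $\lfloor\cdot\rfloor$ to vectors coordinatewise. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the input dimension $d$. In Sections 4 and 6, all constants are absolute. We use the following standard bound on the faces of a hyperplane arrangement.

**(S)** Any $n$ affine functions on $\mathbb R^D$ produce at most $(2n+1)^D$ sign vectors in $\{-,0,+\}^n$.

### 2.2 Floating-point numbers and operations

For $p\ge1$, let $\mathbb F_p=\{a2^e:a,e\in\mathbb Z,\ |a|<2^{p+1}\}$. For $q\ge5$ and $4\le p\le2^{q-2}+2$, which is the range considered in [1], let
$$e_{\min}=2-2^{q-1},\qquad e_{\max}=2^{q-1}-1,\qquad k_{\max}=p-e_{\min},\qquad\eta=2^{-k_{\max}}.$$
Then $\mathbb F_{p,q}$ consists of the elements of $\mathbb F_p$ that are multiples of $\eta$ and have magnitude below $2^{e_{\max}+1}$. The conditions on $p,q$ imply
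$$p+5\le e_{\max},\qquad 2p+4\le k_{\max}\le2e_{\max}.$$
We write $\mathbb F$ for either format. For $\mathbb F_p$, we set $q=k_{\max}=\infty$ and $\eta=0$.

Rounding $\lceil\cdot\rfloor$ is to the nearest float, with ties to even, and $\oplus,\ominus,\otimes$ are the rounded operations. The neighbors of a float $x$ are $x^-$ and $x^+$. A sum of two elements of $\mathbb F_{p,q}$ is a multiple of $\eta$, so it is rounded exactly as in $\mathbb F_p$ unless it overflows. We also use Sterbenz's lemma [11]: $x\ominus y$ is exact if $y\le x\le2y$.

### 2.3 Neural networks

We use the layered networks of [1]. A neuron multiplies a chosen subset of the previous layer's outputs by weights, and possibly the constant $1$ by a bias. It then adds these products from left to right, rounding every operation. Hidden neurons apply $\sigma\in\{\mathrm{ReLU},\mathrm{Step}\}$, where $\mathrm{ReLU}(x)=\max\{x,0\}$ and $\mathrm{Step}(x)=\mathbb 1[x\ge0]$. The single output neuron has no activation.

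The weights and biases are the *parameters*, and each neuron has at least one. A network with $W$ parameters performs at most $2W$ rounded operations. As in [1], no overflow may occur on the inputs under consideration.

### 2.4 Universal approximation

Let $\mathcal L$ be the set of functions $f^*:[0,1]^d\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. Let $0\le\varepsilon\le1/16$, with $\varepsilon>0$ under $\mathbb F_p$. Following [1], a network $f$ *approximates* $f^*$ if
$$|f(\mathbf x)-f^*(\mathbf x)|\le|f^*(\mathbf x)-\lceil f^*(\mathbf x)\rfloor|+\varepsilon\qquad\text{for all }\mathbf x\in[0,1]^d\cap\mathbb F^d.\tag{1}$$
Let $W_\sigma(\varepsilon;\mathbb F)$ be the least $W$ such that each $f^*\in\mathcal L$ is approximated by a $\sigma$ network with at most $W$ parameters. The architecture may depend on $f^*$.

For an integer $i\ge0$, put
$$m_i=\max\{1,i-p+1\},\qquad M_i=2^{\min\{i,p\}}m_i.$$
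Exactly $M_i+1$ integers in $[0,2^i]$ belong to $\mathbb F_p$. Thus, for $i\le k_{\max}$, exactly $M_i+1$ floats in $[0,1]$ are multiples of $2^{-i}$. Note that $M_i\ge i+1$ and $M_{i+1}\le2M_i$. Finally, define
$$k=\Big\lceil\log\frac1{\max\{\varepsilon,\eta\}}\Big\rceil,\quad m=m_k,\quad M=M_k,\quad b=\min\{m,p\}+\log m,\quad H=M^db.$$
Informally, $M^d$ inputs matter and each carries $b$ bits. Since $b\le2m\le M$, we have $b\le\sqrt H$ and $\log H\asymp\log M\le p+q$.

## 3 Optimal size of networks for approximation

The results of this section are proved in Section 5. None of them needs the assumption $d\le2^p$ made in [1].

### 3.1 Step network results

**Theorem 1.** *For every $\mathbb F$ and $\varepsilon$,*
$$\frac H{p+\log H}+M\ \lesssim\ W_{\mathrm{Step}}(\varepsilon;\mathbb F)\ \lesssim\ M^d,$$
*and the upper bound is attained with three layers. In particular, $W_{\mathrm{Step}}(\varepsilon;\mathbb F)\asymp M^d$ if $\varepsilon\le4^{-p}$ or $d=1$.*

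The upper bound is essentially the construction of [1], after discarding the boxes that contain no float. The lower bound shows that, for $\varepsilon\le4^{-p}$, no additional depth or use of rounding errors improves its order.

### 3.2 ReLU network results

**Theorem 2.** *For every $\mathbb F$ and $\varepsilon$,*
$$W_{\mathrm{ReLU}}(\varepsilon;\mathbb F)\asymp\frac{H}{p+\min\{q,\sqrt H\}}+\log H.$$
*The upper bound is attained with width $O(1)$.*

Each parameter can store about $p$ bits in its significand and $q$ bits in its exponent. Reading an exponent costs about one parameter per bit, which makes more than $\sqrt H$ exponent bits useless. A significand can be searched much faster by rounding, and $\log H$ is the limit of this effect. Substituting $q=\infty$ gives the following.

**Corollary 3.** *With $k=\lceil\log(1/\varepsilon)\rceil$,*
$$W_{\mathrm{ReLU}}(\varepsilon;\mathbb F_p)\asymp\begin{cases}(2^pk)^{d/2}\sqrt{p+\log k}&\text{if }p\le k/2,\\[2pt] 2^{pd/2}(k-p+1)^{(d+1)/2}&\text{if }k/2\le p\le k,\\[2pt] \dfrac{\varepsilon^{-d}}{p+\varepsilon^{-d/2}}+k&\text{if }p\ge k.\end{cases}$$

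The exact-arithmetic order of [2] thus appears for $k\le p\le\varepsilon^{-d/2}$, but it is not the limit as $p\to\infty$. The two activation functions, which receive the same order in [1], also separate. For fixed $p$, ReLU saves almost a square root. For $p\ge\varepsilon^{-d}$, ReLU networks need $\Theta(\log(1/\varepsilon))$ parameters, whereas Step networks need $\Omega(1/\varepsilon)$.

## 4 Lower bounds independent of the precision

A *zone* is one of the sets $\{0\}$ and $\pm[2^e,2^{e+1})$ with $e\in\mathbb Z$. List the operations of a network in the order of evaluation, and let $v_1,\dots,v_T$ be their results before rounding. The *exponent pattern* of an input is the sequence of zones containing $v_1,\dots,v_T$. A *progression* of length $K$ is a sequence of distinct inputs $\mathbf x_j=\mathbf a+j\mathbf c\in\mathbb F^d$, $j\in[K]$.

**Theorem 4.** *There is an absolute constant $C$ such that, under any $\mathbb F$, a ReLU network with $W$ parameters has at most $C^WK^{2/3}$ exponent patterns on any progression of length $K$.*

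Exponent patterns play the role that linear regions play under exact operations. A single operation can meet $\log K$ zones, so multiplying worst-case counts over the operations gives nothing once $W$ reaches $\log K/\log\log K$. Theorem 4 remains nontrivial up to $W\asymp\log K$, which yields a sharp bound for memorization.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$. Suppose that for every $S\subset[K]$ there are a format, a progression $(\mathbf x_j)_{j\in[K]}$, a threshold $\theta\in\mathbb R$ and a ReLU network $f$ with at most $W$ parameters such that $S=\{j:f(\mathbf x_j)\ge\theta\}$. Then $W\ge c\log K$.*

In particular, increasing the precision never makes ReLU networks of a fixed size universal. Both theorems are proved in Section 6, which does not use Section 5.

## 5 Proofs of results on approximation

### 5.1 Technical lemmas for the upper bounds

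A *program* has $O(1)$ registers holding floats, which initially contain $\mathbf x\in[0,1]^d\cap\mathbb F^d$ and zeros. Its instructions have the forms
$$v\leftarrow c,\qquad v\leftarrow c\otimes v',\qquad v\leftarrow v'\oplus v'',\qquad v\leftarrow\mathrm{ReLU}(v'),$$
where $c\in\mathbb F$ is a constant. A block of instructions may be guarded by a test $v\ge c$ or $v<c$, where $v\ge0$ and $c>0$. Guards are nested to depth $O(1)$, and all loops below are unrolled. The *cost* is the total number of instructions and tests.

**Lemma 6.** *A program of cost $T$ that does not overflow is computed by a ReLU network of width $O(1)$ with $O(T)$ parameters.*

*Proof.* We first remove the guards. For a test against $c$, take a power of two $\tau\le c-c^-$, with $\tau=\eta$ under $\mathbb F_{p,q}$. Then
$$\mathrm{ReLU}(\tau\ominus\mathrm{ReLU}(c\ominus v))=\tau\,\mathbb 1[v\ge c].$$
Two multiplications by powers of two turn this into a bit $\chi$. Boolean operations on bits are generated by $1\ominus\chi$ and $\mathrm{ReLU}(\chi\ominus\chi')$.

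Let $B\in\mathbb F$ bound the magnitudes of all values of the program. It exists because the inputs are bounded and there is no overflow. With $B'=B\otimes(1\ominus\chi)$, we have
$$\chi v=\mathrm{ReLU}(\mathrm{ReLU}(v)\ominus B')\ominus\mathrm{ReLU}(\mathrm{ReLU}(-v)\ominus B').$$
To run an instruction with target $v$ under the guard $\chi$, multiply its operands by $\chi$, execute it, multiply the result by $\chi$, and add $(1-\chi)v$. Operands of nested tests are likewise multiplied by the enclosing guard. No overflow is introduced.

Now use one layer per instruction, representing each register $v$ by the neurons $\mathrm{ReLU}(v)$ and $\mathrm{ReLU}(-v)$. At most one of these is nonzero. Hence, every sum in the network has at most two nonzero terms, and its order is irrelevant. ∎

**Lemma 7.** *A program can maintain counters, that is, nonnegative integers of $O(p+q)$ bits, for which the following have cost $O(1)$: assigning a constant, adding a constant of either sign (with the result in range), and comparing with a constant. Under $\mathbb F_p$, counters may have any length.*

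*Proof.* Under $\mathbb F_p$, store $a$ as $2^a$, so that adding a constant is an exact multiplication.

Under $\mathbb F_{p,q}$, let $\beta=\max\{p,q-1\}$. Store an integer $0\le a<2^\beta$ as $a$ if $\beta=p$, and as $2^a$ otherwise. Both representations support the three operations exactly. A counter consists of $O(1)$ such integers, used as digits in base $2^{\beta-1}$. Add with carries, subtract by adding the complement, and compare lexicographically. ∎

An $n$-bit counter $a$ can be *read* at cost $O(n)$. For $t=n-1,\dots,0$, test whether $a\ge2^t$. If so, subtract $2^t$ and perform a prescribed action of cost $O(1)$. This is the bit extraction of Bartlett, Maiorov and Meir [12], applied to exponents as well as significands. The next lemma balances it against a linear search, as in [2].

**Lemma 8.** *Let $0\le i\le k_{\max}$ and $N=M_i^d$.*

1. *Any $\mathbb F$-valued function of $\lfloor2^i\mathbf x\rfloor$ can be written to a register at cost $O(N)$.*
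2. *If $1\le n=O(p+q)$, any function of $\lfloor2^i\mathbf x\rfloor$ with $n$-bit values can be written to a counter at cost $O\big(Nn/(p+q)+\sqrt{Nn}+n\big)$.*

*Proof.* Let $r=\min\{i,p\}$ and $\lambda=\lceil\log m_i\rceil$, so that $2^\lambda-1\ge i-r$. For each coordinate $x$, copy $x$ to a register $v$ and run two loops.

- For $t=\lambda-1,\dots,0$: if $v<2^{1-2^t}$, multiply $v$ by $2^{2^t}$. Under $\mathbb F_{p,q}$, these constants are floats because $2^t<m_i\le e_{\max}$. Afterwards $v=2^\nu x$, where $\nu$ is the largest integer in $[0,2^\lambda-1]$ with $2^\nu x<2$.
- For $t=0,\dots,r$: if $v\ge2^{-t}$, subtract $2^{-t}$ from $v$. This is exact by Sterbenz's lemma.

The outcomes of the tests determine $\nu$ and $\lfloor2^{r+\nu}x\rfloor$. If $r+\nu\ge i$, they determine $\lfloor2^ix\rfloor$. Otherwise, $r=p$ and $\nu<2^\lambda-1$. Then $2^\nu x\in[1,2)$, so $2^{p+\nu}x$ is an integer and the outcomes determine $x$ itself.

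Record all outcomes as the bits of a counter $a<N'=2^{d(\lambda+r+1)}\le4^dN$. This counter has $O(p+q)$ bits and costs $O(\log N')=O(\sqrt N)$ to compute. The desired function is now a table indexed by $a$. For part 1, go through $a'=0,\dots,N'-1$ and load entry $a'$ whenever $a\ge a'$.

For part 2, let $s=\max\{1,\lfloor\min\{p+q,\sqrt{Nn}\}/n\rfloor\}$. Concatenate each $s$ consecutive entries into a word of $sn=O(p+q)$ bits, and set a counter $u$ to word $0$. For $j=1,\dots,\lceil N'/s\rceil-1$, if $a\ge s$, subtract $s$ from $a$ and set $u$ to word $j$. The desired entry is now entry $a$ of $u$. Read $u$, adding $2^{t\bmod n}$ to the output counter when bit $t$ is one and $a=\lfloor t/n\rfloor$. These steps cost $O(N/s+sn)$, which is within the stated bound. ∎

### 5.2 Technical lemmas for the lower bounds

For finite sets $X\subset\mathbb F^d$ and $\Theta\subset(0,\infty)$, the *comparison table* of a network $f$ is $(\mathbb 1[f(\mathbf x)\ge\theta])_{\mathbf x\in X,\theta\in\Theta}$.

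**Lemma 9.** *There are sets $G,Y\subset[0,1]\cap\mathbb F$, each of size at most $M+1$, with the following properties.*

1. *$|G|>M/8$ and $\log|Y|\ge b/5$.*
2. *Distinct elements of $Y$ differ by more than $2\varepsilon$.*
3. *Every map $G^d\to Y$ extends to a function in $\mathcal L$.*

*If $k\le p$, then $G$ consists of all multiples of $2^{2-k}$ in $[0,1]$.*

*Proof.* Let $t=\lfloor m/2\rfloor$ and $j=k-2-t$. Since $m\le k$ and $k\ge4$, we have $j\ge0$. Put
$$G=[0,1]\cap\mathbb F\cap2^{-j}\mathbb Z,\qquad Y=[0,2^{-j}]\cap\mathbb F\cap2^{2-k}\mathbb Z.$$
Then $|G|=M_j+1$ and $|Y|=M_t+1$. We have
$$M_j\ge M_{k-t}/4=2^{\min\{k,p\}}(m-t)/4\ge M/8.$$
Also, $\log|Y|\ge\max\{1,\min\{t,p\},\log(t+2)\}\ge b/5$, because $m\le2t+1$. Part 2 follows from $\varepsilon<2^{1-k}$.

Distinct points of $G^d$ are at distance at least $2^{-j}$, so every $y:G^d\to Y$ is $1$-Lipschitz. It is extended by $\mathbf x\mapsto\min\{1,\min_{\mathbf z\in G^d}(y(\mathbf z)+\|\mathbf x-\mathbf z\|_\infty)\}$. Finally, $k\le p$ gives $t=0$ and $j=k-2$. ∎

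The next lemma uses the parameter-space counting method of Goldberg and Jerrum [13], with the exponents as the variables.

**Lemma 10.** *Let $|X|,|\Theta|\le n$. The number of comparison tables of networks with at most $W$ parameters is $2^{O(W(p+W+\log n))}$ for ReLU, and $2^{O(W(p+\log W+\log n))}$ for Step.*

*Proof.* Write each nonzero parameter as $a_i2^{e_i}$ with $1\le|a_i|<2$, and use $a_i=e_i=0$ for a zero parameter. Fix the architecture and all $a_i$. There are $2^{O(W(p+\log W))}$ ways to do this, and only $\mathbf e=(e_i)$ remains free.

Let $\Gamma$ contain $0$, the number $e_{\min}$ under $\mathbb F_{p,q}$, and $\lfloor\log|z|\rfloor$ for every $z$ that is a threshold or a nonzero coordinate of a point of $X$. A *form* is a function
$$\ell(\mathbf e)=\sum_{i\in P}e_i+\gamma+o,\qquad P\subset[W],\quad\gamma\in\Gamma,\quad o\in\mathbb Z,\quad|o|\le(2p+3)(2W+1).$$
For Step networks, we require $|P|\le1$. Call $\mathbf e$ and $\mathbf e'$ *equivalent* if every difference of two forms has the same sign at both. There are $O(2^WnpW)$ forms for ReLU and $O(npW^2)$ for Step. By (S), it suffices to show that equivalent vectors give the same table.

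Fix an input in $X$ and evaluate the two networks together. We claim that, after $t$ operations, each value computed so far is either zero in both networks, or equals $a2^{\ell(\mathbf e)}$ and $a2^{\ell(\mathbf e')}$, respectively. Here $1\le|a|<2$, and $\ell$ is a form with $|o|\le(2p+3)t$ that involves only parameters already used. This holds for the inputs and the constant $1$. It is preserved by activations and by operations with a zero operand. Two cases remain.

*Addition.* Let the operands have forms $\ell$ and $\ell'$. By equivalence, we may assume $\ell\ge\ell'$ at both vectors. If $\ell-\ell'\ge p+3$ at one vector, the same holds at the other, and both sums round to the first operand. Otherwise, $\ell-\ell'$ has the same value $D\in[0,p+2]$ at both vectors, and the result is $2^\ell\lceil a+a'2^{-D}\rfloor_{\mathbb F_p}$. The second factor is the same in both networks. It is zero or has magnitude in $[2^{-2p-2},4]$.

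*Multiplication by parameter $i$.* The exact product is $a_ia2^{\ell'}$, where $\ell'=\ell+e_i$. This is a form also for Step networks, whose multiplicands are inputs or bits. Under $\mathbb F_p$, or if $\ell'\ge e_{\min}$, the result is $2^{\ell'}\lceil a_ia\rfloor_{\mathbb F_p}$. If $\ell'\le e_{\min}-p-3$, the result is zero. Each of these conditions holds at both vectors or at neither. In the remaining range, equivalence gives $\ell'(\mathbf e)=\ell'(\mathbf e')$, so the two results coincide. In all cases, a nonzero result has magnitude in $[2^{\ell'},2^{\ell'+3})$.

This proves the claim. Whether an output $a2^\ell$ is at least $\theta$ is determined by $a$ and the sign of $\ell-\lfloor\log\theta\rfloor$. Hence, the tables agree. ∎

### 5.3 Proof of Theorem 1

**Upper bound.** Fix $f^*\in\mathcal L$. For $i\ge0$, let $g_i(\mathbf x)$ be the multiple of $2^{-i}$ nearest to $f^*(2^{-i}\lfloor2^i\mathbf x\rfloor)$, with ties broken downward. Then
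$$|g_i|\le1,\qquad|g_i-f^*|\le\tfrac32\,2^{-i}.\tag{2}$$
Let $k'=\min\{k+2,k_{\max}\}$, so that $M_{k'}\le4M$. Define
$$F=\begin{cases}\lceil g_{k'}\rfloor&\text{if }k'<k_{\max},\\ \lceil f^*\rfloor&\text{if }k'=k_{\max}.\end{cases}$$
In the first case, $k'=k+2$ and $2^{-k}\le\varepsilon$. Since the distance to $\mathbb F$ is $1$-Lipschitz,
$$|F-f^*|\le|f^*-\lceil f^*\rfloor|+2|g_{k'}-f^*|\le|f^*-\lceil f^*\rfloor|+\varepsilon.$$
Thus, $F$ satisfies (1) in both cases. On floats, $F$ depends only on $\lfloor2^{k'}\mathbf x\rfloor$, and its values are multiples of $2^{-k'}$ in $[-1,1]$.

Since $2^{-k'}\lfloor2^{k'}x\rfloor$ is a float whenever $x\in[0,1]$ is, the domain splits into $(M_{k'}+1)^d$ boxes $\prod_j[\alpha_j,\beta_j]\cap\mathbb F^d$ with float endpoints, on each of which $F$ is constant. For each box, the first layer computes $\mathrm{Step}(x_j\ominus\beta_j^+)$ and, if $\alpha_j>0$, $\mathrm{Step}(-x_j\oplus\alpha_j^-)$. These bits all vanish exactly on the box.

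A second-layer neuron adds the bits with weights $-1$. The sum stays in $[-2^{p+1},0]$ and is zero only if all bits vanish, so this neuron is the indicator of the box. The output layer weights the indicators by the values of $F$, and at most one of its terms is nonzero. This uses $O(M^d)$ parameters.

**Lower bound.** Let $W=W_{\mathrm{Step}}(\varepsilon;\mathbb F)$; we may assume $W\le H$. Take $G,Y$ from Lemma 9. Let $X=G^d$, and let $\Theta$ consist of the midpoints of consecutive elements of $Y$.

For the functions in Lemma 9, the first error term in (1) vanishes on $X$. Different maps $X\to Y$ therefore force different comparison tables, and
$$\text{the approximating networks have at least }|Y|^{|X|}=2^{\Omega(H)}\text{ comparison tables.}\tag{3}$$
Lemma 10 with $n=(M+1)^d$ gives $H\lesssim W(p+\log H)$.

Next, choose a target that alternates between two values of $Y$ along $G\times\{0\}^{d-1}$. Along this line, every first-layer neuron is monotone. If $|G|\ge3$, the network must therefore have a hidden layer, and then its output changes at most $W$ times. Hence, $W\ge|G|-1\gtrsim M$. The last inequalities also hold trivially if $|G|=2$.

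Finally, $\varepsilon\le4^{-p}$ implies $m>p$. Then $b=p+\log m\asymp p+\log H$, so the two bounds match. They also match for $d=1$. ∎

### 5.4 Proof of Theorem 2

**Lower bound.** Let $W=W_{\mathrm{ReLU}}(\varepsilon;\mathbb F)$, and again assume $W\le H$. By (3) and Lemma 10, $H\lesssim W(p+W+\log H)$. Considering $W\le\sqrt H$ and $W>\sqrt H$ separately gives $W\gtrsim H/(p+\sqrt H)$.

Under $\mathbb F_{p,q}$, there are only $2^{O(W(p+q+\log W))}$ networks, and $\log W\le\log H\lesssim p+q$. So (3) also gives $W\gtrsim H/(p+q)$. Together, these bounds prove the first term of the theorem.

If $p\le4\sqrt H$, the first term is at least $\sqrt H/5\gtrsim\log H$. Suppose instead that $p>4\sqrt H$. Since $H\ge2^{\min\{k,p\}}$ and $4\cdot2^{p/2}>p$, we have
$$k<p,\qquad m=1,\qquad H=2^{dk},\qquad p>4\cdot2^{k/2}\ge\max\{16,k+2\}.\tag{4}$$
Then $G\times\{0\}^{d-1}$ is a progression of length $2^{k-2}+1$. By Lemma 9, each of its subsets is obtained by thresholding an approximating network. Theorem 5 gives $W\gtrsim k\asymp\log H$.

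**Upper bound.** We compute the function $F$ of Section 5.3 by a program and apply Lemma 6. We first show that this is always possible at cost
$$O\big(H/(p+q)+\sqrt H\big).\tag{5}$$

*Case 1: $p\le m+8$.* Each value of $F$ is $\pm a2^{-e}$, with integers $0\le a<2^{p+1}$ and $0\le e\le k'$. It is described by $n=p+2+\lceil\log(k'+1)\rceil$ bits, where $n=O(b)$ and $n=O(p+q)$. Obtain this description by Lemma 8 and read it. Add $2^t$ to a zero register for each nonzero bit $t$ of $a$, then multiply by $2^{-2^t}$ for each nonzero bit $t$ of $e$, and finally set the sign. All operations are exact, and the cost is (5).

*Case 2: $p>m+8$.* Here $k'=k+2\le p+m+1<k_{\max}$. We encode increments, as in the classical entropy bound for Lipschitz functions [14]. Put $g_{-1}=0$. For $0\le i\le\min\{k',p\}$, the values of $g_i$ are floats. By (2),
$$c_i=2^i(g_i-g_{i-1})\in\{-4,\dots,4\},$$
and $c_i$ depends only on $\lfloor2^i\mathbf x\rfloor$. Obtain $c_i+4$ by Lemma 8, read it into a register, and compute $g_i=g_{i-1}\oplus(2^{-i}\otimes c_i)$ exactly. Level $i$ costs $O(2^{di}/(p+q)+2^{di/2})$, and these costs sum to (5).

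If $k'\le p$, then $F=g_{k'}$ and we are done. Otherwise, $c=2^{k'}(g_{k'}-g_p)$ is an integer with $|c|\le3\cdot2^{k'-p}<2^{m+3}$. One more use of Lemma 8, with $n=m+4=O(b)$, provides $c$ at cost (5). The product $2^{-k'}\otimes c$ is exact, so $g_p\oplus(2^{-k'}\otimes c)=\lceil g_{k'}\rfloor=F$.

For $p\le4\sqrt H$, the bound (5) proves the theorem. It remains to achieve cost $O(H/p+k)$ when $p>4\sqrt H$.

*High precision.* By (4), we are in Case 2 with $k'\le p$. We adapt the recursive extraction of Shen, Yang and Zhang [9], so that a single descent through a tree yields all the increments. Floors come from the standard device of adding a large constant [11]. For integers $0\le u<2^{p-2}$ and $0\le t\le p-2$,
$$\lfloor u/2^t\rfloor=\Big(\big(2^{-t-1}\otimes((2\otimes u)\oplus(1-2^t))\big)\oplus3\cdot2^{p-1}\Big)\ominus3\cdot2^{p-1}.$$
Indeed, $(2u+1-2^t)/2^{t+1}$ is computed exactly and lies strictly within $1/2$ of $\lfloor u/2^t\rfloor$, and the floats in $[2^p,2^{p+1}]$ are the integers. Therefore, any fixed block of bits of a register $u$ can be extracted at cost $O(1)$.

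Call the values of $\lfloor2^i\mathbf x\rfloor$ the *cells* of level $i$. The children of a cell $\mathbf a$ are $2\mathbf a+\{0,1\}^d$, where cells outside the cube receive increment zero. Define the *code* of a cell of level $i\le k'$ as the four bits of $c_i+4$, followed by the codes of its children if $i<k'$. A code at level $k'-h$ has $S_h=4\sum_{j=0}^h2^{dj}\le8\cdot2^{dh}$ bits.

Choose the largest $h\le k'$ with $S_h\le p-2$, and put $i_0=k'-h$. Either $i_0=0$ or $S_{h+1}>p-2$, so $2^{di_0}=O(1+H/p)$. By part 1 of Lemma 8, we can load $g_{i_0}(\mathbf x)$ and the code of the level-$i_0$ cell of $\mathbf x$ into two registers at cost $O(1+H/p)$.

Now generate the binary digits of the coordinates of $\mathbf x$ for $i=0,\dots,k'$, as in the second loop of Lemma 8. For each $i>i_0$, the $d$ new digits select one of $2^d$ children. Replace the current code by that child's code, extract $c_i$, and update $g_{i-1}$ to $g_i$. Each level costs $O(1)$, so the total cost is $O(H/p+k)$. ∎

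## 6 Proofs of results independent of the precision

### 6.1 Additional notations

Fix a ReLU network with $T\le2W$ operations and a progression $(\mathbf x_j)_{j\in[K]}$. Let $v_t(j)$ be the result of operation $t$ on $\mathbf x_j$ before rounding. Let $\operatorname{rne}$ denote rounding to the nearest integer, with ties to even.

Each zone has a spacing $\Delta>0$ such that $\lceil v\rfloor=\Delta\operatorname{rne}(v/\Delta)$ on that zone, barring overflow. This includes the subnormal range, where $\Delta=\eta$. For the zone $\{0\}$, take $\Delta=1$. Using the spacing of the zone of $v_t(j)$, define
$$n_t(j)=\operatorname{rne}(v_t(j)/\Delta),\qquad\mathbf z_t(j)=(j,n_1(j),\dots,n_t(j))\in\mathbb Z^{t+1}.$$

**Lemma 11.** *Suppose that the zones of $v_1(j),\dots,v_t(j)$ are the same for all $j\in A$. If $t<T$, there is an affine function $\ell$ with $v_{t+1}(j)=\ell(\mathbf z_t(j))$ on $A$. If $t=T$, the output is an affine function of $\mathbf z_T(j)$ on $A$.*

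*Proof.* The inputs are affine in $j$. On $A$, the rounded result of operation $i\le t$ is a fixed multiple of $n_i(j)$. Its zone determines whether ReLU keeps it or replaces it by zero. Each operation adds two such quantities, or multiplies one of them (or $1$) by a constant. ∎

We measure subsets of these integer coordinates by Gaussian sums. Call a quadratic polynomial $Q$ on $\mathbb R^n$ *positive* if its homogeneous quadratic part $Q^0$ is positive definite. For such $Q$, define
$$\mu(Q)=\sum_{\mathbf z\in\mathbb Z^n}e^{-Q(\mathbf z)},\qquad\rho(Q)=\mu(Q^0),\qquad\Psi(Q)=\frac{\mu(Q)}{\sqrt{\rho(Q)}}.$$
We write $\mathbb E_Q$ for expectation under the distribution $e^{-Q(\mathbf z)}/\mu(Q)$ on $\mathbb Z^n$.

### 6.2 Technical lemmas

The first part of the next lemma is standard. The second is a form of the monotonicity theorem of Regev and Stephens-Davidowitz [15], and we include their argument for completeness.

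**Lemma 12.** *Let $Q$ be positive.*

1. *$\Psi(Q)\ge e^{-Q(\mathbf z)}$ for every $\mathbf z\in\mathbb Z^n$.*
2. *$\rho(Q+u^2)\ge\rho(Q)\,\mathbb E_Q[e^{-u^2}]$ for every affine function $u$.*

*Proof.* Pairing $\mathbf z+\mathbf w$ with $\mathbf z-\mathbf w$ gives
$$\mu(Q)=e^{-Q(\mathbf z)}\sum_{\mathbf w\in\mathbb Z^n}e^{-Q^0(\mathbf w)}\cosh\langle\nabla Q(\mathbf z),\mathbf w\rangle\ge e^{-Q(\mathbf z)}\rho(Q).$$
Since $\rho(Q)\ge1$, part 1 follows.

For part 2, define
$$\Phi(\mathbf x)=\sum_{\mathbf z\in\mathbb Z^n}e^{-Q^0(\mathbf z+\mathbf x)},\qquad V(\mathbf x)=\Big(\sum_{\mathbf z\in\mathbf c+2\mathbb Z^n}e^{-Q^0(\mathbf z+\mathbf x)/2}\Big)_{\mathbf c\in\{0,1\}^n}.$$
The map $(\mathbf z,\mathbf z')\mapsto(\mathbf z+\mathbf z',\mathbf z-\mathbf z')$ is a bijection onto the pairs that are congruent modulo $2$. By the parallelogram law,
$$\Phi(\mathbf x)\Phi(\mathbf y)=\langle V(\mathbf x+\mathbf y),V(\mathbf x-\mathbf y)\rangle.$$
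In particular, $\|V(\mathbf x)\|^2=\Phi(\mathbf x)\Phi(\mathbf 0)$. The Cauchy–Schwarz inequality now gives
$$\Phi(\mathbf x)^2\Phi(\mathbf y)^2\le\Phi(\mathbf 0)^2\,\Phi(\mathbf x+\mathbf y)\,\Phi(\mathbf x-\mathbf y).$$
Take logarithms and expand to second order in $\mathbf y$. As $\Phi$ is even, we obtain $\nabla^2\ln\Phi(\mathbf x)\succeq\nabla^2\ln\Phi(\mathbf 0)$.

Write $Q^0(\mathbf z)=\mathbf z^\top R\mathbf z$ with $R$ symmetric. Then $\nabla^2\ln\Phi(\mathbf x)=-2R+4R\Sigma_{\mathbf x}R$, where $\Sigma_{\mathbf x}$ is the covariance of the distribution proportional to $e^{-Q^0(\mathbf z+\mathbf x)}$. Thus, $\Sigma_{\mathbf x}\succeq\Sigma_{\mathbf 0}$. Since $Q$ is a translate of $Q^0$ plus a constant,
$$\mathbb E_Q[u^2]\ge\operatorname{Var}_Q(u)\ge\mathbb E_{Q^0}[(u^0)^2],$$
where $u^0$ is the linear part of $u$. Applied to $Q+\lambda u^2$ for $\lambda\ge0$, this says that $\ln\mu(Q+\lambda u^2)-\ln\rho(Q+\lambda u^2)$ has nonpositive derivative in $\lambda$. Comparing $\lambda=0$ with $\lambda=1$ proves part 2. ∎

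The next lemma is the key step. It shows that branching over any number of zones increases a weighted sum of the potentials $\Psi$ by only a constant factor.

**Lemma 13.** *Let $Z_1,Z_2,\dots$ be a finite list of distinct zones. Cut each nonzero zone $Z_\tau$ into $\lceil\sqrt\tau\rceil$ intervals of equal length, called pieces, and regard $\{0\}$ as a single piece if it is listed. Let $\kappa_I$ be the number of pieces in the zone of a piece $I$. There are affine functions $u_I:\mathbb R\to\mathbb R$, with $|u_I|\le1$ on $I$, such that*
$$\sum_I\kappa_I^{-1/2}\,\Psi\big(Q+u_I(\ell)^2\big)\le C_0\Psi(Q)$$
*for every positive $Q$ and every affine $\ell$. Here $C_0$ is an absolute constant.*

*Proof.* Let $c_I$ be the midpoint of $I$, and let $s_I$ be the length of its zone, with $s_{\{0\}}=1$. Put $u_I(v)=\kappa_I(v-c_I)/s_I$.

*Step 1: bounded overlap.* We claim that
$$\sum_Ie^{-u_I(v)^2/2}\le C_1\qquad\text{for all }v\in\mathbb R.\tag{6}$$
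The pieces of one zone contribute at most $\sup_y\sum_{i\in\mathbb Z}e^{-(y-i)^2/2}\le4$. A nonzero zone $Z_\tau$ of length $s$ at distance at least $s/2$ from $v$ contributes at most $\lceil\sqrt\tau\rceil e^{-\tau/8}$, which is summable over $\tau$. Any other nonzero zone has the sign of $v$ and satisfies $s/2<|v|<5s/2$, so there are at most three of them. This proves (6).

If $s_J\le s_I$, then $|c_J|\le2s_I$, and hence
$$u_J(v)^2\ge(v-c_J)^2/s_I^2\ge v^2/(2s_I^2)-4.$$
Apply this to one of the two factors of $e^{-u_J^2}=e^{-u_J^2/2}e^{-u_J^2/2}$, and apply (6) to the other. With $C_2=e^2C_1$, we obtain
$$\sum_{J:\,s_J\le s_I}e^{-u_J(v)^2}\le C_2\,e^{-v^2/(4s_I^2)}.\tag{7}$$

*Step 2: a lower bound for $\rho$.* Order the pieces by nondecreasing $s_I$, and put
$$Q_I=Q+u_I(\ell)^2,\qquad\pi_I=\mathbb E_Q[e^{-u_I(\ell)^2}],\qquad\Pi_I=\sum_{J\le I}\pi_J.$$
Then $\mu(Q_I)=\pi_I\mu(Q)$. By (7),
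$$\Pi_I\le C_2\,\mathbb E_Q[e^{-\ell^2/(4s_I^2)}]\le C_2.$$

Let $\delta=s_I/\kappa_I$. For every real $c$, the polynomial $Q+(\ell-c)^2/\delta^2$ has the same quadratic part as $Q_I$. Part 2 of Lemma 12 therefore gives
$$\rho(Q_I)\ge\rho(Q)\,\mathbb E_Q[e^{-(\ell-c)^2/\delta^2}].$$
Average this over a normal variable $c$ with mean zero and variance $(4s_I^2-\delta^2)/2$. The average of $e^{-(v-c)^2/\delta^2}$ is $\frac{\delta}{2s_I}e^{-v^2/(4s_I^2)}$. Hence,
$$\rho(Q_I)\ge\frac{\rho(Q)}{2\kappa_I}\,\mathbb E_Q[e^{-\ell^2/(4s_I^2)}]\ge\frac{\rho(Q)\,\Pi_I}{2C_2\kappa_I}.$$

*Step 3: summation.* We have shown that $\kappa_I^{-1/2}\Psi(Q_I)\le\sqrt{2C_2}\,\Psi(Q)\,\pi_I/\sqrt{\Pi_I}$. Moreover,
$$\sum_I\frac{\pi_I}{\sqrt{\Pi_I}}\le\sum_I2\big(\sqrt{\Pi_I}-\sqrt{\Pi_I-\pi_I}\big)\le2\sqrt{C_2},$$
because the middle sum telescopes. This completes the proof. ∎

### 6.3 Proof of Theorem 4

Choose $A_0\subset[K]$ containing exactly one index for each exponent pattern, and let $N=|A_0|$. We build a tree of nonempty subsets of $A_0$, of depth $T$. A node $A$ at depth $t$ has two properties.

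- Its elements share the zones of $v_1,\dots,v_t$.
- It carries a positive polynomial $Q_A$ on $\mathbb R^{t+1}$ with $Q_A(\mathbf z_t(j))\le1+2t$ for all $j\in A$.

The root is $A_0$, with $Q_{A_0}(z)=(z/K)^2$. Here $\mu=\rho\le1+\sqrt\pi K$, so $\Psi(Q_{A_0})\le\sqrt{3K}$.

Let $A$ have depth $t<T$, and take $\ell$ from Lemma 11. List the zones met by $v_{t+1}$ on $A$ as $Z_1,Z_2,\dots$, in nonincreasing order of the number of indices they receive. Then $Z_\tau$ receives at most $|A|/\tau$ indices. Cut these zones as in Lemma 13. The children of $A$ are the nonempty sets $B=\{j\in A:v_{t+1}(j)\in I\}$. For a child from $Z_\tau$,
$$\kappa_I\le2\sqrt\tau\le2\sqrt{|A|/|B|}.\tag{8}$$

With $\Delta$ the spacing of that zone, define
$$Q_B(\mathbf z,n)=Q_A(\mathbf z)+u_I(\ell(\mathbf z))^2+\big(n-\ell(\mathbf z)/\Delta\big)^2.$$
This polynomial is positive. For $j\in B$, each of its two new terms is at most $1$ at $\mathbf z_{t+1}(j)$. Thus, $B$ has both properties.

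By Poisson summation, $1\le\sum_{n\in\mathbb Z}e^{-(n-y)^2}\le2$ for every real $y$. Summing over the last coordinate in $\mu(Q_B)$ and in $\rho(Q_B)$ gives
$$\Psi(Q_B)\le2\Psi\big(Q_A+u_I(\ell)^2\big).$$
Together with (8) and Lemma 13, this yields
$$\sum_{B\text{ child of }A}|B|^{1/4}\,\Psi(Q_B)\le2\sqrt2\,C_0\,|A|^{1/4}\,\Psi(Q_A).$$

The nodes at depth $T$ are the $N$ singletons. By part 1 of Lemma 12, each has $\Psi\ge e^{-1-2T}$. Iterating the last inequality gives
$$Ne^{-1-2T}\le(2\sqrt2\,C_0)^T\,N^{1/4}\sqrt{3K}.$$
Therefore, $N\le2^{O(T)}K^{2/3}$. Since $T\le2W$, the theorem follows. ∎

### 6.4 Proof of Theorem 5

We describe $S=\{j:f(\mathbf x_j)\ge\theta\}$ by a short string that does not mention the parameters or the format.

A *class of level $t$* is a maximal subset of $[K]$ whose elements share the zones of $v_1,\dots,v_t$. The classes form a tree. By Theorem 4, each level has at most $N=C^WK^{2/3}$ classes.

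The coordinates $\mathbf z_t(j)$ can be arbitrarily large, so we first replace them by small ones. For each class $A$ of level $t$, we construct $\mathbf y_A:A\to\mathbb Z^{t+1}$ such that, on $A$,
$$\mathbf z_t(j)\text{ is an affine function of }\mathbf y_A(j),\qquad1+\|\mathbf y_A(j)\|_1\le2^t(K+1).\tag{9}$$
At the root, take $\mathbf y(j)=j$.

Let $B$ be a child of $A$, and let $\Delta$ be the spacing of its last zone. By Lemma 11 and (9), there is an affine $\lambda$ with $v_{t+1}(j)/\Delta=\lambda(\mathbf y_A(j))$ on $A$. Write $\lambda=\lambda'+\lambda''$, where all coefficients of $\lambda'$ are even integers and all coefficients of $\lambda''$ lie in $[-1,1]$, constant terms included. On $B$,
$$n_{t+1}(j)=\lambda'(\mathbf y_A(j))+\operatorname{rne}\big(\lambda''(\mathbf y_A(j))\big).$$
Obtain $\mathbf y_B(j)$ by appending the last term to $\mathbf y_A(j)$. This term has magnitude at most $1+\|\mathbf y_A(j)\|_1$, so (9) holds for $B$.

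We now encode $T$, and then all pairs $(B,\mathbf y_B)$ level by level. Put $D=2^T(K+1)$. Each class requires three items.

1. *Its parent $A$.* This takes $O(\log(TK))$ bits.
2. *The subset $B\subset A$.* A zone is an interval, so $B$ is determined by the type of that interval and the signs of two affine functions at the known points $\mathbf y_A(j)$. Regard the $t+2$ coefficients of each function as variables. By (S), this takes $O(T\log K)$ bits.
3. *The new coordinate of $\mathbf y_B$.* It is determined by the signs of $\lambda''(\mathbf y_A(j))-i/2$, for $j\in B$ and integers $|i|\le2D$. These are at most $K(4D+1)$ known affine functions of the coefficients of $\lambda''$. By (S), this takes $O(T(T+\log K))$ bits.

Finally, on a class $A$ of level $T$, the output is affine in $\mathbf y_A(j)$. So $S\cap A$ takes another $O(T\log K)$ bits.

There are at most $(T+1)N$ classes. The whole description of $S$ therefore has length
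$$O\big(NT^2(T+\log K)\big)\le2^{O(W)}K^{2/3}\log K.$$
All $2^K$ subsets occur, so $K\le2^{O(W)}K^{2/3}\log K$. Since $W\ge1$, this gives $W\ge c\log K$. ∎

## 7 Discussions

Theorem 2 is uniform in $p$, $q$ and $\varepsilon$, but our constants are exponential in $d$. Our ReLU constructions are also deep, whereas those of [1] have four layers. The lower bounds hold at every depth, but we do not determine the optimal size at a prescribed depth.

For Step networks with $d\ge2$ and $\varepsilon>4^{-p}$, the two bounds in Theorem 1 need not match. The optimal order in that range remains open here.

The logarithmic regime requires a precision polynomial in $1/\varepsilon$, so it describes a limit of the model rather than a practical format. Its proof uses the network only through Lemma 11. Theorems 4 and 5 therefore apply equally to other summation orders and to skip connections. They do not cover products of two input-dependent values, for which Lemma 11 fails.

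## 8 Conclusion

We determined the optimal number of parameters with which floating-point ReLU networks approximate Lipschitz functions, for every format and accuracy in the model of [1]. We did the same for Step networks when $\varepsilon\le4^{-p}$ or $d=1$. For ReLU networks, the bound $O(\varepsilon^{-d})$ improves exponentially both at fixed precision and at very high precision. However, no amount of precision allows fewer than $\Omega(\log K)$ parameters to fit all labelings of $K$ equally spaced inputs.
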